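# Global Convergence and One-Pass Minimax Optimality of a Composite Augmented Lagrangian Method for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the stochastic composite augmented Lagrangian method (SCAL) of Li, Zhao, Chen and Wen for the linear program (LP) of a discounted Markov decision process. SCAL avoids double sampling by freezing the next-state value in a target. This destroys the saddle-point structure, and the existing theory covers neither the resulting iteration nor its policy. For tabular variables, we prove that the iteration converges from every starting point and for every penalty. We then show that its penalty bias supplies the pessimism needed for off-policy learning. On a replay buffer, the limit competes with every covered policy, with optimal dependence on the horizon and the accuracy. Our main result is a variant that reads each transition once, stores only logarithmically many state-action tables, and is minimax optimal up to logarithms for every accuracy $\epsilon\le(1-\gamma)^{-1}$ under single-policy coverage. With a generative model, $S$ states and $A$ actions, it finds an $\epsilon$-optimal policy in time $\tilde O(SA(1-\gamma)^{-3}\epsilon^{-2})$ over this whole range. To our knowledge, the optimal sample size was previously attained on the whole range only by building and solving an empirical model.

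## 1. Introduction

Reinforcement learning (RL) seeks a good policy for a Markov decision process (MDP) from sampled transitions. Practical methods usually store value functions rather than a transition model, and they learn from data that another policy collected. A basic question is whether these two restrictions cost anything. Throughout, $H=1/(1-\gamma)$ is the horizon, so values lie in $[0,H]$ and the meaningful accuracies are $\epsilon\in(0,H]$.

With a generative model, the minimax sample size is of order $SAH^3/\epsilon^2$ [2]. Solving an empirical MDP attains it for all $\epsilon$ [12], following the work in [1]. This requires storing the model and sweeping it repeatedly. Model-free methods based on variance reduction attain it for $\epsilon\le1$ [18, 20]. Truncated variance-reduced value iteration [9] uses $\tilde O(SA(H^3/\epsilon^2+H^2))$ samples and operations. It is optimal for $\epsilon\le\sqrt H$, but loses a factor $H$ at constant relative accuracy.

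The gap is wider when the data cover only one good policy. A model-based method with Bernstein penalties is optimal for all $\epsilon$ [11], whereas the guarantee for pessimistic variance-reduced Q-learning is optimal only for $\epsilon\le1/H$ [22]. A recent account of this theory is [4].

The LP formulation offers another route. Stochastic mirror descent for the LP [10] and the constrained LP of [15] have sample bounds proportional to $H^4/\epsilon^2$. Rashidinejad et al. [17] showed that an augmented Lagrangian can replace explicit confidence bounds in offline RL. Li, Zhao, Chen and Wen [13] merged the two steps of the augmented Lagrangian method (ALM) into one composite objective and added target networks, which gave SCAL. Their analysis concerns a scheme without the value target, and it controls multipliers and proximal residuals rather than returns. The fixed-point results for the related method in [16] also exclude the stop-gradient.

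In this work, we analyze the composite iteration with its targets in place. The contributions are the following.

- **Global convergence.** The iteration converges for all penalties $\mu>0$ and $\beta\ge1/\mu$ and all sampling weights. With exact expectations, full-support weights and $\beta=\infty$, its multiplier defines an optimal policy after finitely many steps (Theorem 5.1).
- **Pessimism from the penalty.** On a replay buffer, the limit competes with every policy whose density ratio is at most $C$, using $\tilde O(SACH^3/\epsilon^2)$ samples. No confidence bonus or variance estimate is needed. A simple reward shift removes the factor $A$ for deterministic comparators (Theorem 5.5).
- **One pass at every accuracy.** The same guarantees hold, up to logarithms, for a streaming variant with $O(SA\log(2H))$ memory. The sampling distribution is unknown and is not controlled by the learner (Theorem 5.8 and Corollary 6.1). This closes both gaps described above.

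Several tools are borrowed. Total-variance arguments go back to [2], and the leave-one-state-out argument to [1]. Monotone updates with error-halving epochs come from [18], and truncated steps from [9]. Estimating differences at several scales is familiar from multilevel Monte Carlo [8], nested variance reduction [23] and matrix-vector maintenance [3]. A value loss similar to ours, with states weighted by the data, appears in sparse Q-learning [21]. The main new step is Lemma 5.6, which bounds the variance of the difference of two *feasible points of the LP* at every time scale simultaneously.

Section 2 fixes the setting. Section 3 puts the composite iteration in closed form, and section 4 presents the one-pass algorithm. The proofs are in section 5. Parameters and costs are discussed in section 6.

## 2. Preliminaries

The MDP has $S$ states, $A$ actions, a kernel $P$, rewards $r(s,a)\in[0,1]$ and a discount $\gamma\in(0,1)$. Inequalities between functions are pointwise. We write $(Pf)(s,a)$ and $\mathrm{Var}_{s,a}(f)$ for the mean and variance of $f(s')$ under $s'\sim P(\cdot|s,a)$.

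A *sub-policy* is a function $\pi\ge0$ with $\sum_a\pi(a|s)\le1$. The missing mass stops the process. Set
$$
q^\pi(s)=\sum_a\pi(a|s)q(s,a),\qquad P^\pi f=(Pf)^\pi,\qquad \Gamma^\pi=\sum_{t\ge0}(\gamma P^\pi)^t,\qquad V^\pi=\Gamma^\pi r^\pi .
$$
Completing a sub-policy to a policy can only increase its value, so algorithms may return sub-policies.

### 2.1. LP Formulation

The optimal value $V^*$ is the solution of
$$
\min_{V\ge0,\;h\ge0}\ \frac1S\sum_sV(s)\quad\text{s.t.}\quad V(s)=r(s,a)+\gamma PV(s,a)+h(s,a)\quad\forall s,a. \tag{2.1}
$$
Any positive objective weights give the same solution [6], and the constraint $V\ge0$ is redundant. We fix uniform weights and keep $V\ge0$ because both matter once the constraints are penalized.

### 2.2. Sampling and Coverage

The learner receives $n\ge3$ independent tuples $(s,a,r(s,a),s')$, with $(s,a)\sim w$ and $s'\sim P(\cdot|s,a)$. The distribution $w$ is unknown. For a failure probability $\delta\in(0,1)$, put $L=\log(8SAn/\delta)$.

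Given a policy $\pi$ and an initial distribution $\rho$, let $d(s,a)=(1-\gamma)(\rho^\top\Gamma^\pi)(s)\,\pi(a|s)$ be the occupancy measure. Up to the factor $H$, the ratio $d/w$ is the weighted dual variable of [13]. With $0/0=0$, define
$$
C_1=\sum_{s,a}\frac{d(s,a)}{w(s,a)},\qquad C_\infty=\sum_s\max_a\frac{d(s,a)}{w(s,a)} . \tag{2.2}
$$
We call $(\pi,\rho)$ *covered* if these are finite. Note that $C_1\ge1$ and $C_\infty\le C_1\le AC_\infty$. If $d/w\le C$, then $C_\infty\le SC$. For deterministic $\pi$ the two quantities agree.

## 3. The Composite ALM with Targets

In this section, $\hat w\ge0$ is any weight function and $\hat P$ is any kernel. They may be the true pair $(w,P)$ or the empirical pair of a replay buffer. State-action functions are considered only on the support of $\hat w$. A sub-policy is *admissible* if it vanishes outside this support.

### 3.1. The Iteration

We allow a reward shift $\sigma\ge0$. The objective in [13] has $\sigma=0$. Given targets $(V^k,x^k)$, let
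$$
z=x^k(s,a)+\mu\Big(h(s,a)+r(s,a)-\frac{\sigma}{\hat w(s,a)}+\gamma V^k(s')-V(s)\Big).
$$
The next iterate is the minimizer, over $V\ge0$, $h\ge0$ and $x$, of
$$
\frac1S\sum_sV(s)+\sum_{s,a,s'}\hat w(s,a)\hat P(s'|s,a)\Big(\frac1\mu\,x(s,a)\,z+\frac\beta2\big(x(s,a)-z\big)^2\Big). \tag{3.1}
$$
This is the subproblem that SCAL approximates by stochastic gradient steps between target updates. We solve it exactly. We assume $\mu>0$ and $1/\mu\le\beta\le\infty$. The case $\beta=\infty$ means that $x$ is constrained to equal the conditional mean of $z$. Define
$$
\lambda=1-\frac1{\mu\beta}\in[0,1],\qquad \kappa=\frac1{(1+\lambda)\mu S},\qquad \tau=(1-\lambda)\kappa=\frac{1}{S\mu(2\mu\beta-1)},
$$
and, for $t\ge0$,
$$
\Theta_t(q)(s)=\min\Big\{v\ge0:\ \sum_a\hat w(s,a)\Big[q(s,a)-\frac{\sigma}{\hat w(s,a)}-v\Big]_+\le t\Big\}.
$$

**Lemma 3.1.** *Let $Q^k=r+\gamma\hat PV^k$. The minimizer of (3.1) is given by*
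$$
V^{k+1}=\Theta_\kappa\Big(Q^k+\frac{x^k}\mu\Big),\qquad u^{k+1}=\Big[\frac{x^k}\mu+Q^k-\frac\sigma{\hat w}-V^{k+1}\Big]_+,\qquad x^{k+1}=\lambda\mu u^{k+1}. \tag{3.2}
$$

*Proof.* The conditional variance of $z$ does not depend on $(V,h,x)$, so $z$ may be replaced by its conditional mean $Z$. Minimizing over $x$ gives $x=\lambda Z$ and leaves $\frac{1+\lambda}{2\mu}\sum\hat wZ^2$. Minimizing over $h\ge0$ gives $Z=[x^k+\mu(Q^k-\sigma/\hat w-V)]_+$. The remaining objective is convex and separable in $V$. Its derivative in $V(s)$ is $1/S-(1+\lambda)\sum_a\hat wZ$, and the minimizer is the least $v\ge0$ at which this derivative is nonnegative. ∎

### 3.2. The Limit Problem

Write $\Theta=\Theta_\tau$. For admissible $\pi$, define
$$
\Omega^\pi(s)=\sigma\sum_a\frac{\pi(a|s)}{\hat w(s,a)}+\tau\max_a\frac{\pi(a|s)}{\hat w(s,a)}\ \ge\ \nu\sum_a\frac{\pi(a|s)}{\hat w(s,a)},\qquad \nu:=\sigma+\frac\tau A . \tag{3.3}
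$$
The *active policy* of $q$ is zero at states where $\Theta(q)=0$. At other states it is the probability distribution proportional to $\hat w(s,\cdot)$ on the set $\{a:q-\sigma/\hat w\ge\Theta(q)\}$. At a fixed point, this is the set of constraints with zero slack.

**Lemma 3.2.** *We have $\Theta(q)=\max_\pi(q^\pi-\Omega^\pi)$ over admissible $\pi$. The active policy attains the maximum.*

*Proof.* Fix $s$, and let $v=\Theta(q)(s)$ and $\tilde q=q-\sigma/\hat w$. Since $v\ge0$,
$$
\tilde q^\pi\le v+\sum_a\pi\,[\tilde q-v]_+\le v+\tau\max_a(\pi/\hat w).
$$
If $v=0$, then $\pi=0$ gives equality. If $v>0$, minimality of $v$ shows that $\{\tilde q\ge v\}$ is nonempty and that $\sum_{\tilde q\ge v}\hat w(\tilde q-v)=\tau$. Dividing by the weight of this set gives equality. ∎

It follows that $\mathcal TV=\Theta(r+\gamma\hat PV)$ is a monotone $\gamma$-contraction. Its fixed point $\hat V$ lies in $[0,H]$ and is the optimal value of the MDP with kernel $\hat P$ and per-step penalty $\Omega^\pi$. The same statements hold if $r$ is replaced by any reward bounded above by one.

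## 4. A One-Pass Composite Algorithm

The limit problem depends on $(\mu,\beta)$ only through $\tau$. We therefore take $\mu\beta=1$, so that the value update is $\Theta(Q^k)$. The task is to track $Q^k$ from a stream, although on average only polylogarithmically many samples per pair may be available in each iteration.

### 4.1. Estimating a Target Difference

Let $f$ take values in $[0,R]$, and read $M$ fresh tuples. For a pair seen $N\ge2$ times, let $\hat f$ and $\hat v$ be the sample mean and the unbiased sample variance of $f(s')$. Define
$$
[\underline g,\overline g]=[0,R]\cap[\hat f-\omega,\hat f+\omega],\qquad \omega=\sqrt{\frac{2L\hat v}N}+\frac{7RL}{3(N-1)} . \tag{4.1}
$$
For $N\le1$, take $[\underline g,\overline g]=[0,R]$. Three accumulators per pair suffice.

### 4.2. Multilevel Targets

Set
$$
\ell=\lceil\log_2(8H)\rceil,\qquad K=2^\ell,\qquad E=\lceil\log_2n\rceil,\qquad m=\Big\lfloor\frac n{3E\ell K}\Big\rfloor .
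$$

**Algorithm 4.1 (One-pass SCAL).** If $m=0$, return any policy. Otherwise:

1. Read $n_0=\lceil n/2\rceil$ tuples and record the rewards and the counts $N(s,a)$. Set $\hat w=N/n_0$ where $N\ge6L$, and $\hat w=0$ elsewhere.
2. Set $V^0=H$ and $Q^0=r+\gamma H$.
3. For $e=0,\dots,E-1$, put $D_e=2^{-e}H$ and run one epoch:
   - For $k=1,\dots,K$:
     - (a) Let $V^k$ be the pointwise projection of $\Theta(Q^{k-1})$ onto $[V^{k-1}-D_e/K,\ V^{k-1}]$.
     - (b) Let $T$ be the largest power of two dividing $k$, and put $\Delta^k=V^{k-T}-V^k$.
     - (c) Read $Tm$ tuples. Compute $[\underline g^k,\overline g^k]$ from (4.1) with $f=\Delta^k$ and $R=TD_e/K$.
     - (d) If $k<K$, set $Q^k=Q^{k-T}-\gamma\underline g^k$. If $k=K$, set $Q^K=Q^0-\gamma\overline g^K$.
   - Replace $(V^0,Q^0)$ by $(V^K,Q^K)$.
4. Return the active policy $\hat\pi$ of $Q^0$.

An epoch reads $(\ell/2+1)Km\le\ell Km$ tuples, so at most $n$ are used. Step (a) minimizes the composite objective over a trust region.

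Within an epoch the targets err upward, which keeps every iterate feasible. Between epochs they err downward, which makes the final policy safe. Each $Q^k$ differs from $Q^0$ by at most $\ell$ estimated terms, one for each nonzero binary digit of $k$.

## 5. Theoretical Analysis

### 5.1. General convergence

The proof uses order rather than convexity. The value iterates are bounded above by value iteration, and the multiplier limits how long they can stay too low.

**Theorem 5.1.** *Let $(V^k,x^k)$ be generated by (3.1) from any starting point.*

1. *If $\beta<\infty$, then $V^k\to\hat V$ and $x^k$ converges. Both errors are $O(\zeta^k)$ for every $\zeta\in(\max\{\gamma,\lambda\},1)$.*
2. *Let $\beta=\infty$, $\sigma=0$, $\hat P=P$ and $\hat w>0$. Then $\sum_k\|V^k-V^*\|_\infty<\infty$ and $x^k$ converges. For all large $k$, the policy proportional to $\hat wx^k$ is optimal, with any choice at states where $x^k$ vanishes.*

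*Proof.* Absorb the shift into $r$, so that $\sigma=0$. After discarding one iterate, (3.2) gives $x^k=\lambda\mu u^k$, $u^k\ge0$ and $\sum_a\hat wu^k\le\kappa$ for all $k\ge0$.

For $v=(\mathcal TV^k)(s)$,
$$
\sum_a\hat w\,[\lambda u^k+Q^k-v]_+\le\lambda\kappa+\tau=\kappa .
$$
Hence $V^{k+1}\le\mathcal TV^k$. With $D=\|V^0-\hat V\|_\infty$, it follows that
$$
p^k:=\hat V-V^k+\gamma^kD\ge0 .
$$

Let $\pi$ be the active policy of $\hat Q=r+\gamma\hat P\hat V$. Put $y^k=\kappa\max_a(\pi/\hat w)-(u^k)^\pi\ge0$. At a state where $\hat V>0$, average the inequality $u^{k+1}\ge\lambda u^k+Q^k-V^{k+1}$ under $\pi$, and use $\hat V=\hat Q^\pi-\tau\max_a(\pi/\hat w)$. This gives
$$
p^{k+1}+y^{k+1}\le\gamma\hat P^\pi p^k+\lambda y^k+\gamma^{k+1}D .
$$
The same inequality holds where $\hat V=0$, because there $\pi=0$ and $V^{k+1}\ge0$.

For $\zeta\in(\gamma,1)$, let $\xi^\top=\mathbf 1^\top\sum_{j\ge0}(\gamma\hat P^\pi/\zeta)^j$. Then $\xi\ge1$ and $\gamma\xi^\top\hat P^\pi\le\zeta\xi^\top$. Therefore
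$$
\xi^\top(p^{k+1}+y^{k+1})\le\zeta\,\xi^\top p^k+\lambda\,\xi^\top y^k+O(\gamma^k). \tag{5.1}
$$

If $\lambda<\zeta$, then (5.1) gives $p^k=O(\zeta^k)$. The function $\hat u=[\hat Q-\hat V]_+/(1-\lambda)$ satisfies $\hat u=[\lambda\hat u+\hat Q-\hat V]_+$. Thus $|u^{k+1}-\hat u|\le\lambda|u^k-\hat u|+O(\zeta^k)$, which proves the first claim.

In the second case, $\lambda=1$, $\tau=0$ and $\hat V=V^*$. Summing (5.1) gives $\sum_kp^k<\infty$. Hence $u^{k+1}=[u^k-h^*+\varepsilon_k]_+$, where $h^*=V^*-r-\gamma PV^*\ge0$ and $\sum_k|\varepsilon_k|<\infty$. So $u^k$ converges where $h^*=0$, and it is eventually zero where $h^*>0$. If $V^*(s)>0$, then eventually $V^k(s)>0$ and $\sum_a\hat wu^k=\kappa$. If $V^*(s)=0$, every action at $s$ is optimal. ∎

**Remark 5.2.** Realizability by a smaller function class would not suffice. Take the two-state chain of [19], in which both states move to state 2, $r=0$ and $V=(\vartheta,2\vartheta)$, with positive weights on both states. First-order optimality bounds $u^{k+1}(1)$ by a constant $c$. Hence $\vartheta^{k+1}\ge2\gamma\vartheta^k-c$. For $\gamma>1/2$ and large $\vartheta^0$, the iteration diverges although $V^*=0$ is representable.

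### 5.2. Analysis on a replay buffer

Assume from now on that $\nu>0$. For a covered pair $(\pi,\rho)$, write
$$
\mathcal C=\sigma C_1+\tau C_\infty\ge\nu C_1 .
$$
Also define $\mathrm{var}^\pi(f)(s)=\gamma^2\sum_a\pi(a|s)\mathrm{Var}_{s,a}(f)$. The first lemma is a pointwise form of the total-variance argument.

**Lemma 5.3.** *If $0\le f\le R$ and $\pi$ is a sub-policy, then*
$$
\mathrm{var}^\pi(f)\le\gamma P^\pi(f^2)-f^2+2R\,[f-\gamma P^\pi f]_+ . \tag{5.2}
$$
*Consequently, $\Gamma^\pi\mathrm{var}^\pi(f)\le2R\,\Gamma^\pi[f-\gamma P^\pi f]_+$.*

*Proof.* By the Cauchy–Schwarz inequality, $\mathrm{var}^\pi(f)\le\gamma P^\pi(f^2)-(\gamma P^\pi f)^2$. Moreover, $f^2-(\gamma P^\pi f)^2\le2R[f-\gamma P^\pi f]_+$. The last claim follows from $\Gamma^\pi(\gamma P^\pi(f^2)-f^2)=-f^2$. ∎

The next lemma removes rarely sampled pairs from a comparator.

**Lemma 5.4.** *Suppose that $n\nu\ge24LH$, and that $\hat w\ge w/2$ wherever $nw\ge24L$. For every covered $(\pi,\rho)$, there is an admissible $\pi'$ such that*
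$$
\rho^\top(V^\pi-V^{\pi'})\le H\mathcal C,\qquad \rho^\top\Gamma^{\pi'}\Omega^{\pi'}\le2H\mathcal C .
$$

*Proof.* Let $\pi'$ equal $\pi$ where $nw\ge24L$, and let it vanish elsewhere. Then $\Gamma^{\pi'}\le\Gamma^\pi$ entrywise, and the second bound follows from (2.2) and (3.3). Each visit to a removed pair loses at most $H$. The total loss is therefore at most
$$
H^2\sum_{nw<24L}d(s,a)\le\frac{24LH^2C_1}{n}\le H\nu C_1\le H\mathcal C .\qquad∎
$$

**Theorem 5.5.** *Let $(\hat w,\hat P)$ be the empirical distribution and kernel of all $n$ tuples. Let $\hat\pi$ be the active policy of $r+\gamma\hat P\hat V$. With probability at least $1-\delta$, every covered $(\pi,\rho)$ satisfies*
$$
\rho^\top(V^\pi-V^{\hat\pi})\le\frac{24LH^2}{n\nu}+9H(\sigma C_1+\tau C_\infty).
$$

*Proof.* We may assume $n\nu\ge24LH$, since otherwise the bound exceeds $H$. By the Chernoff bound, the hypothesis of Lemma 5.4 fails with probability at most $SAe^{-L}$.

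Condition on the counts $N=n\hat w$. For $t\in[0,H]$, let $\hat V^{s,t}$ be the fixed point of the map that returns $t$ at state $s$ and agrees with $\mathcal T$ elsewhere. It lies in $[0,H]$ and is independent of the transitions sampled from $s$. It is 1-Lipschitz in $t$ in the supremum norm, and it equals $\hat V$ at $t=\hat V(s)$.

Apply Bernstein's inequality for every pair and every $t\in\{0,H/n,\dots,H\}$, and then round $\hat V(s)$ to this grid. Except with probability $2SA(n+1)e^{-L}$,
$$
|(\hat P-P)\hat V|(s,a)\le\sqrt{\frac{2L\,\mathrm{Var}_{s,a}(\hat V)}{N(s,a)}}+\frac{3HL}{N(s,a)} .
$$
The two failure probabilities sum to at most $\delta$. Put $\eta=2L/(n\nu)\le1/(4H)$. The arithmetic–geometric mean inequality and (3.3) give, for every admissible $\varpi$,
$$
\gamma\,|(\hat P^\varpi-P^\varpi)\hat V|\le\eta\,\mathrm{var}^\varpi(\hat V)+\Omega^\varpi . \tag{5.3}
$$

For $\hat\pi$, the penalty in Lemma 3.2 cancels the last term of (5.3):
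$$
\hat V-\gamma P^{\hat\pi}\hat V\le r^{\hat\pi}+\eta\,\mathrm{var}^{\hat\pi}(\hat V).
$$
By Lemma 5.3, $W=\Gamma^{\hat\pi}\mathrm{var}^{\hat\pi}(\hat V)$ satisfies $W\le2H(H+\eta W)$. Hence $W\le4H^2$ and $\hat V\le V^{\hat\pi}+4\eta H^2$.

For the sub-policy $\pi'$ of Lemma 5.4, we have instead
$$
\hat V-\gamma P^{\pi'}\hat V\ge r^{\pi'}-2\Omega^{\pi'}-\eta\,\mathrm{var}^{\pi'}(\hat V). \tag{5.4}
$$
Put $F=\Gamma^{\pi'}\Omega^{\pi'}$ and $W'=\Gamma^{\pi'}\mathrm{var}^{\pi'}(\hat V)$. Since $r\ge0$, (5.4) implies
$$
\Gamma^{\pi'}[\hat V-\gamma P^{\pi'}\hat V]_+\le H+2F+\eta W'.
$$
Lemma 5.3 then gives $W'\le4H^2+8HF$. Applying $\Gamma^{\pi'}$ to (5.4) yields $V^{\pi'}-\hat V\le4\eta H^2+4F$. By Lemma 5.4, the total loss is at most $8\eta H^2+9H\mathcal C$. ∎

### 5.3. Analysis of the one-pass algorithm

Let $\Lambda=10^6LE\ell^3$. Until the main theorem, assume that
$$
\nu<1,\qquad n\nu\ge\Lambda H. \tag{5.5}
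$$
Then $m\ge1$ and $Km\ge n/(6E\ell)$. Consequently,
$$
B:=\frac{56L}{Km\nu}\le\frac{336LE\ell}{n\nu},\qquad BH\le\frac1{2304\,\ell^2}. \tag{5.6}
$$

**The good event.** By Chernoff bounds, except with probability $2SAe^{-L}$, step 1 gives $\hat w\le2w$ everywhere and $\hat w\ge w/2$ wherever $nw\ge24L$.

Consider one use of (4.1). The function $f$ is determined by earlier tuples. Conditionally on a count $N\ge2$, Maurer and Pontil [14, Theorems 4 and 10] give
$$
|\hat f-Pf|\le\omega,\qquad \sqrt{\hat v}\le\sqrt{\mathrm{Var}_{s,a}(f)}+R\sqrt{2L/(N-1)},
$$
except with probability $5e^{-L}$. In particular, $\underline g\le Pf\le\overline g$.

If $Mw\ge8L$, then $N\ge Mw/2\ge4$ except with probability $e^{-L}$, and so $\omega\le\sqrt{2L\mathrm{Var}_{s,a}(f)/N}+6RL/N$. If $Mw<8L$, we use $\overline g-\underline g\le R$. In both cases, for all $\alpha\in(0,1]$,
$$
\gamma(\overline g-\underline g)\le\frac\alpha R\,\gamma^2\mathrm{Var}_{s,a}(f)+\frac{28RL}{\alpha Mw}.
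$$
There are $EK\le n/9$ uses, so all these statements hold together with probability at least $1-\delta$.

In epoch $e$, the ratio $R/M=D_e/(Km)$ is the same at every scale. Using $1/w\le2/\hat w$ and (3.3), we obtain, for all admissible $\pi$ and all $\alpha\in(0,1]$,
$$
\gamma(\overline g^k-\underline g^k)^\pi\le\frac{\alpha K}{TD_e}\,\mathrm{var}^\pi(\Delta^k)+\frac{BD_e}\alpha\,\Omega^\pi . \tag{5.7}
$$
The rest of the argument is deterministic on this event.

**The invariant.** At the start of epoch $e$, define
$$
r_e=Q^0-\gamma PV^0,\qquad \mathcal T_eV=\Theta(r_e+\gamma PV).
$$
Let $V_e^*$ be the fixed point of $\mathcal T_e$. The index $e=E$ refers to the state after the last epoch. We will prove that
$$
r_e\le r,\qquad V^0\ge\mathcal T_eV^0,\qquad V^0\le V_e^*+D_e . \tag{5.8}
$$
This holds for $e=0$.

Assume (5.8) for some $e<E$. Let $\mathcal B(k)$ consist of the positive integers obtained from $k$ by repeatedly clearing its lowest nonzero bit, including $k$ itself when $k>0$. For $k<K$,
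$$
Q^k-(r_e+\gamma PV^k)=\gamma\sum_{j\in\mathcal B(k)}(P\Delta^j-\underline g^j)\ge0 . \tag{5.9}
$$
By induction on $k$,
$$
V^{k+1}\ge\min\{V^k,\Theta(Q^k)\}\ge\mathcal T_eV^k\ge\mathcal T_eV^{k+1}.
$$
Thus every $V^k$ is feasible for the penalized problem, and $V^k\ge V_e^*$. By Lemma 3.2, the slack
$$
G(V,\pi)=V-r_e^\pi+\Omega^\pi-\gamma P^\pi V
$$
is nonnegative for every admissible $\pi$ when $V=V^k$ or $V=V_e^*$. For any difference $\Delta=V^i-V^j$ with $i\le j$, this implies
$$
[\Delta-\gamma P^\pi\Delta]_+=[G(V^i,\pi)-G(V^j,\pi)]_+\le G(V^i,\pi). \tag{5.10}
$$

The following lemma is the central estimate. It combines (5.2) and (5.10) to show that the total variance at scale $R$ is of order $RD_e$, apart from a slack term that is absorbed.

**Lemma 5.6.** *If (5.8) holds in epoch $e$, then $V^K\le V_e^*+D_e/4$.*

*Proof.* Write $D=D_e$ and $z^k=V^k-V_e^*\in[0,D]$. For $0\le k<K$, let $\pi_k$ be the active policy of $Q^k$, and put
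$$
G_k=G(V_e^*,\pi_k)\ge0,\qquad b_k=(Q^k-r_e-\gamma PV^k)^{\pi_k}.
$$

*Step 1: a backward chain.* Fix a state $s$, and define a Markov chain $X_K=s,X_{K-1},\dots,X_0$. Given $X_{k+1}=y$, there are two cases.

- If $\Theta(Q^k)(y)<V^k(y)-D/K$, the chain *holds*, meaning $X_k=y$.
- Otherwise it *moves*. The state $X_k$ is drawn from $\gamma P^{\pi_k}(\cdot|y)$, and the remaining mass goes to a cemetery.

All functions vanish at the cemetery, and no holds or moves are counted there. For an index set $I$, write
$$
\Sigma_I[\phi_k]=\mathbb E\sum_{k\in I}\phi_k(X_{k+1})\,\mathbf 1\{\text{step $k$ is a move}\},
$$
and let $\Sigma=\Sigma_{[0,K)}$. Every fixed function $f$ satisfies
$$
\Sigma_{[i,j)}[f-\gamma P^{\pi_k}f]=\mathbb Ef(X_j)-\mathbb Ef(X_i). \tag{5.11}
$$
Taking $f=1$ gives $\Sigma[1]\le H$. Put $\mathcal G=\Sigma[G_k]$. Taking $f=V_e^*$ and using $r_e\le1$ gives
$$
\Sigma[\Omega^{\pi_k}]\le\mathcal G+2H. \tag{5.12}
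$$

*Step 2: unrolling the error.* At a hold, $z^{k+1}=z^k-D/K$. At a move, $V^{k+1}\le\Theta(Q^k)$, so
$$
z^{k+1}\le\gamma P^{\pi_k}z^k-G_k+b_k .
$$
Let $N_h$ be the number of holds. Then
$$
z^K(s)\le\mathbb Ez^0(X_0)-\frac DK\,\mathbb EN_h-\mathcal G+\Sigma[b_k].
$$
A chain that never reaches the cemetery makes $K$ holds or moves. Hence $\mathbb Ez^0(X_0)\le D(\mathbb EN_h+H)/K$. Since $K\ge8H$,
$$
z^K(s)\le D/8-\mathcal G+\Sigma[b_k]. \tag{5.13}
$$

*Step 3: the variance at one scale.* Fix $T\in\{1,2,4,\dots,K/2\}$ and put $R=TD/K$. Partition $[0,K)$ into windows $I=[i,i+2T)$, where $i$ is a multiple of $2T$. The only difference of scale $T$ that enters (5.9) during $I$ is
$$
\Delta^{i+T}=V^i-V^{i+T}\in[0,R].
$$
Note that $G(V^i,\pi_k)=z^i-\gamma P^{\pi_k}z^i+G_k$. Combining (5.2), (5.10) and (5.11) gives
$$
\frac1R\,\Sigma_I[\mathrm{var}^{\pi_k}(\Delta^{i+T})]\le R+2\Big(\mathbb Ez^i(X_{i+2T})-\mathbb Ez^i(X_i)+\Sigma_I[G_k]\Big).
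$$
The trust region ensures $z^i\le z^{i+2T}+2R$. After this substitution in the first expectation, the sum over the $K/(2T)$ windows telescopes. Since $KR/(2T)=D/2$,
$$
\frac1R\sum_I\Sigma_I[\mathrm{var}^{\pi_k}(\Delta^{i+T})]\le\frac D2+2\big(z^K(s)+D+\mathcal G\big)\le\frac92D+2\mathcal G . \tag{5.14}
$$
This bound does not depend on $T$.

*Step 4: summing the scales.* There are $\ell$ scales. From (5.7), (5.9), (5.12) and (5.14),
$$
\Sigma[b_k]\le\ell\alpha\Big(\frac92D+2\mathcal G\Big)+\frac{\ell BD}\alpha(\mathcal G+2H).
$$
Take $\alpha=1/(72\ell)$. By (5.6) and $D\le H$, the right side is at most $D/8+\mathcal G/36+\mathcal G/32$. Substituting into (5.13) gives $z^K(s)\le D/4$. ∎

It remains to control the downward correction between epochs. For admissible $\pi$, put
$$
U_e^\pi=\Gamma^\pi(r_e^\pi-\Omega^\pi),\qquad F^\pi=\Gamma^\pi\Omega^\pi .
$$

**Lemma 5.7.** *The invariant (5.8) holds for all $e\le E$. In every epoch, for all admissible $\pi$ and all $\alpha\in(0,1]$,*
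$$
0\le U_e^\pi-U_{e+1}^\pi\le2\alpha\,(V^0-U_e^\pi)+\frac{BD_e}\alpha F^\pi . \tag{5.15}
$$

*Proof.* Assume (5.8) in epoch $e$. The last update gives
$$
r_e-r_{e+1}=\gamma(\overline g^K-P\Delta^K)\ge0 .
$$
By Lemma 5.3 and (5.10),
$$
\Gamma^\pi\mathrm{var}^\pi(\Delta^K)\le2D_e\,\Gamma^\pi G(V^0,\pi)=2D_e(V^0-U_e^\pi).
$$
Applying $\Gamma^\pi$ to (5.7) with $k=T=K$ proves (5.15).

Now choose $\pi$ with $U_e^\pi=V_e^*$. Since $V_e^*\ge0$ and $r_e\le1$, we have $F^\pi\le H$. Thus an optimal policy of the penalized problem is well sampled from *every* state, whatever $w$ is. With $\alpha=1/16$, (5.15) yields
$$
V_{e+1}^*\ge U_{e+1}^\pi\ge V_e^*-D_e/8-16BHD_e\ge V_e^*-D_e/4 .
$$
Lemma 5.6 then gives $V^K\le V_{e+1}^*+D_e/2$. Finally, $V^K\ge\mathcal T_eV^K\ge\mathcal T_{e+1}V^K$. This proves (5.8) for $e+1$. ∎

We can now prove the main theorem.

**Theorem 5.8.** *Let $\sigma,\tau\ge0$ with $\nu=\sigma+\tau/A>0$, and let $\hat\pi$ be the output of Algorithm 4.1. With probability at least $1-\delta$, every covered $(\pi,\rho)$ satisfies*
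$$
\rho^\top(V^\pi-V^{\hat\pi})\le\frac{\Lambda H^2}{n\nu}+21H(\sigma C_1+\tau C_\infty),\qquad \Lambda=10^6LE\ell^3 .
$$

*Proof.* If (5.5) fails, the right side is at least $H$. We therefore assume (5.5) and work on the good event.

After the last epoch, (5.8) and Lemma 3.2 give
$$
V_E^*\le\mathcal T_EV^0=\Theta(Q^0)\le r^{\hat\pi}+\gamma P^{\hat\pi}V_E^*+D_E .
$$
Hence
$$
V^{\hat\pi}\ge V_E^*-HD_E\ge V_E^*-H^2/n. \tag{5.16}
$$

Take $\pi'$ from Lemma 5.4, and put $F=F^{\pi'}$ and $Y_e=H-U_e^{\pi'}$. Then $0\le Y_0\le\dots\le Y_E$ and $Y_0\le H+F$. Apply (5.15) with $\alpha=BH2^{-e/2}$, using $V^0\le H$. Summing over $e$ gives
$$
Y_E-Y_0\le8BH\,Y_E+4F .
$$
Since $16BH\le1$, it follows that $Y_E-Y_0\le16BH^2+9F$. Therefore
$$
V^{\pi'}-V_E^*\le V^{\pi'}-U_E^{\pi'}=F+Y_E-Y_0\le16BH^2+10F .
$$
By (5.16) and Lemma 5.4, the total loss is at most $16BH^2+H^2/n+21H\mathcal C$. The claim follows from (5.6) and $\nu<1$. ∎

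## 6. Implementation Matters

### 6.1. Time and Memory

After iteration $k$, only the tables $(V^j,Q^j)$ with $j\in\mathcal B(k)\cup\{0\}$ are needed again. The algorithm therefore stores $O(SA\ell)$ numbers and no transitions.

Each tuple costs $O(1)$ operations, and sorting evaluates $\Theta$ in $O(SA\log(2A))$ operations. There are $EK=\tilde O(H)$ iterations. The total cost is $\tilde O(n+SAH)$ arithmetic operations.

### 6.2. Choice of the Penalty

The parameters can be chosen without knowing $w$, $\rho$ or any coverage coefficient. Substituting into Theorem 5.8 gives the following.

**Corollary 6.1.** *Let $\epsilon\in(0,H]$. In each case below, with probability at least $1-\delta$, we have $\rho^\top(V^\pi-V^{\hat\pi})\le\epsilon$ for all $(\pi,\rho)$ satisfying the stated condition.*

1. *With $\sigma=0$ and $\tau=2A\Lambda H^2/(n\epsilon)$, the condition is $n\ge84\Lambda\,AC_\infty H^3/\epsilon^2$.*
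2. *With $\sigma=\tau=2\Lambda H^2/(n\epsilon)$, the condition is $n\ge168\Lambda\,C_1H^3/\epsilon^2$.*

*The same statements hold for the replay-buffer limit of Theorem 5.5, with $\Lambda$ replaced by $24L$.*

The second case has three consequences.

- **Generative model.** For uniform $w$, we have $C_1=SA$ for all $(\pi,\rho)$. Thus $\|V^*-V^{\hat\pi}\|_\infty\le\epsilon$ after $\tilde O(SAH^3/\epsilon^2)$ samples *and operations*, with $\tilde O(SA)$ memory, for every $\epsilon\le H$. This removes the additive term $SAH^2$ of [9].
- **Passive data with full coverage.** Since $C_1\le1/\min w$, the same accuracy needs $\tilde O(H^3/(\epsilon^2\min w))$ samples.
- **Single-policy coverage.** Suppose a deterministic optimal policy has clipped concentrability $C=\max_{s,a}\min\{d(s,a),1/S\}/w(s,a)$. Then $d/w\le C(1+Sd)$ on the at most $S$ pairs that it uses, so $C_1\le2SC$. One pass over $\tilde O(SCH^3/\epsilon^2)$ samples suffices.

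The last bound cannot be improved beyond logarithms. For $\gamma\ge2/3$, $S\ge2$, $C\ge8\gamma/S$ and $\epsilon\le H/42$, every algorithm fails with probability at least $1/8$ on some such instance unless $n=\Omega(SCH^3/\epsilon^2)$ [11, Theorem 2]. This lower bound allows unlimited memory and computation.

## 7. Conclusion

Freezing the next-state value turns the composite ALM into a solver for an MDP with a density-ratio penalty. The iteration converges globally, and the penalty supplies enough pessimism for the optimal dependence on the horizon. With multilevel targets, the minimax sample size is attained in one pass at every accuracy. In tabular discounted problems, storing a transition model therefore improves the minimax sample size by at most logarithmic factors.

The results concern tabular variables, independent transitions and exact solution of the composite subproblem. The statistical guarantees use uniform objective weights and read the policy from the active constraints. Without the reward shift, our bound for deterministic comparators has an extra factor $A$. The logarithmic factors are not optimized, and no experiments are reported. Remark 5.2 shows that an extension to function approximation needs an assumption beyond realizability.
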